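# Selection results for the Bayesian inversion of nonlinear problems with non-unique solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we investigate which solutions of a nonlinear ill-posed problem are selected by a Gaussian prior as white noise in the data tends to zero. We assume a derivative that is Lipschitz on bounded sets, a Weyl type law for its singular values, a small ball condition, and a solution of finite Cameron–Martin norm. Strongly weighted priors then select minimum-norm solutions, whereas the customary rescaling selects minimizers of the squared norm plus a multiple of the Weyl coefficient. For a fixed prior, every limit of the posterior is carried by solutions whose Weyl coefficient does not exceed that of any solution of finite norm. For a class of pointwise nonlinearities we prove that this collapse does occur. For instance, if a smooth positive product of two functions is observed, independent Matérn priors with the same covariance make the posterior certain that the two factors are equal.

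## 1. Introduction

We consider the nonlinear ill-posed equation

$$F(x)=y, \tag{1.1}$$

where $F$ maps a real separable Banach space $\mathcal X$ into a real separable Hilbert space $\mathcal Y$, and where the set $S$ of solutions may have many elements. Throughout, $F$ is Fréchet differentiable and $F'$ is Lipschitz continuous on bounded sets. The data are $y^\sigma=y+\sigma\xi$, with Gaussian white noise $\xi$ on $\mathcal Y$.

Let $\gamma=N(0,\Gamma)$ be a Gaussian measure on $\mathcal X$ with Cameron–Martin space $\mathcal X_\Gamma$ and norm $\|\cdot\|_\Gamma$, set to $\infty$ outside $\mathcal X_\Gamma$. As in the weighted Bayesian approach of [18], the prior is

$$\Pi:=N(x_0,\tau^2\Gamma),\qquad \tau^2:=\sigma^2/\alpha,$$

where $\alpha>0$ may depend on $\sigma$. A *fixed prior* corresponds to constant $\tau$. By the Bayes formula, the posterior is the random measure

$$M_{\rm post}(B)=\frac{Z(B)}{Z(\mathcal X)},\qquad Z(B):=\int_B e^{\ell(G(x))}\,\Pi(dx), \tag{1.2}$$

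with $G(x):=(F(x)-y)/\sigma$ and $\ell(v):=\langle\xi,v\rangle-\frac12\|v\|^2$. Its mean is denoted by $X_{\rm post}$.

Our question is which part of $S$ retains the posterior mass as $\sigma\to0$. For linear problems in finite dimensions, Neubauer and Pikkarainen [18], extending [10], proved convergence to a normal distribution on $S$ centred at the $x_0$-minimum-norm solution. Thus the prior uncertainty survives in the directions that the data do not see. This is also the usual picture for partially identified models (cf., e.g., [17]) and for regular solution manifolds in finite dimensions (cf. [11]).

In infinite dimensions, Tikhonov regularization selects minimum-norm solutions [5]. The Bayesian theory is well developed for problems with a unique solution (see [12] for linear and [8, 16, 19] for nonlinear problems). In the nonlinear case it shows that $F(x)$ is close to $y$ and then applies a stability estimate. Neither this argument nor general concentration theorems such as [15] distinguish between elements of $S$.

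We show that the selection is governed by the functional

$$J:=Q+D_\alpha,\qquad Q(x):=\frac{\|F(x)-y\|^2+\alpha\|x-x_0\|_\Gamma^2}{2\sigma^2},\qquad D_\alpha(x):=\frac12\sum_j g\Big(\frac{\lambda_j(x)^2}{\alpha}\Big), \tag{1.3}$$

where $g(t):=\ln(1+t)-t/(1+t)$ and $\lambda_j(x)$ are the singular values of the Hilbert–Schmidt operator $F'(x):\mathcal X_\Gamma\to\mathcal Y$. The first term is the Tikhonov functional. The second measures how many directions the data resolve near $x$. It is constant for linear problems. For nonlinear problems it can vary along $S$, and with a fixed prior it can outweigh the norm. The posterior then favours the solutions about which the data are *least informative*.

The preference of marginal likelihoods for insensitive parameters is an old idea. It appears in the generic viewpoint principle [6], in singular learning theory [24], and in the estimation of the scale of a Gaussian prior [20]. Its physical analogues are order by disorder [22] and semiclassical miniwells [9]. To our knowledge, it has not previously been turned into a selection theorem for general nonlinear inverse problems in infinite dimensions.

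The paper is organized as follows. Section 2 provides two estimates for the integrals in (1.2). In Section 3 we prove a Laplace principle for $J$ under a small ball condition, and we derive three selection regimes under an additional Weyl type law. Section 4 establishes the collapse of the posterior for fixed Matérn priors and a class of pointwise nonlinearities. Section 5 treats the identification of a diffusion coefficient.

## 2. Preliminaries

We write $B^\varepsilon$ for the open $\varepsilon$-neighbourhood of $B\subset\mathcal X$, and $\mathbb B$, $\mathbb B_\Gamma$ for the closed unit balls of $\mathcal X$, $\mathcal X_\Gamma$.

**Definition 2.1.** *The* Prokhorov distance *of two Borel probability measures on $\mathcal X$ is*
$$\rho_{\rm P}(\mu_1,\mu_2):=\inf\{\varepsilon>0:\ \mu_1(B)\le\mu_2(B^\varepsilon)+\varepsilon\text{ for all Borel sets }B\}.$$
*The* Ky Fan distance *of two random variables in a separable space with metric $\varrho$ is*
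$$\rho_{\rm K}(X_1,X_2):=\inf\{\varepsilon>0:\ \mathbb P(\varrho(X_1,X_2)>\varepsilon)<\varepsilon\}.$$

These metrics describe weak convergence and convergence in probability, respectively (cf. [3]). For random measures we take $\varrho=\rho_{\rm P}$.

Let $\varphi(t):=-\ln\gamma(t\mathbb B)$. We use the following standard facts (see [2]). The ball $\mathbb B_\Gamma$ is compact in $\mathcal X$. For any orthonormal basis $(e_j)$ of $\mathcal X_\Gamma$, we have $z=\sum z_je_j$ in $\mathcal X$ for $\gamma$-almost all $z$, with independent standard normal coordinates $z_j$. For $h=\sum h_je_j\in\mathcal X_\Gamma$, the measure $\gamma(\cdot+h)$ has $\gamma$-density $\exp(-\sum h_jz_j-\frac12\|h\|_\Gamma^2)$, and

$$\gamma(h+t\mathbb B)\ge \exp\big(-\tfrac12\|h\|_\Gamma^2-\varphi(t)\big). \tag{2.1}$$

Borell's inequality gives

$$\gamma(t\mathbb B+R\,\mathbb B_\Gamma)\ge1-e^{-u}\qquad\text{if}\quad R\ge\sqrt{2\varphi(t)}+\sqrt{2u}. \tag{2.2}$$

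By Anderson's inequality, $\varphi$ does not increase if the variances of the $z_j$ are reduced.

We fix a jointly measurable version of $\langle\xi,v\rangle$. Identities under integrals hold almost everywhere, which suffices by Fubini's theorem. Note that $\mathbb Ee^{\ell(v)}=1$, and hence $\mathbb EZ(B)=\Pi(B)$.

The first proposition allows us to change the forward map at a cost that is independent of the dimension.

**Proposition 2.2.** *Let $G_1,G_2:B\to\mathcal Y$ be measurable with $\|G_1-G_2\|\le\rho$ on the Borel set $B$, and let $Z_i:=\int_Be^{\ell(G_i)}d\Pi$. If $0<\theta<1$ and $u>0$, then with probability at least $1-e^{-u}$,*
$$\ln Z_1\le(1-\theta)\ln Z_2+\frac{\rho^2}{2\theta}+\theta u .$$

**Proof.** With $G_3:=G_2+(G_1-G_2)/\theta$, expanding the squares gives
$$\ell(G_1)=(1-\theta)\ell(G_2)+\theta\,\ell(G_3)+\frac{1-\theta}{2\theta}\|G_1-G_2\|^2 .$$
Hölder's inequality yields $Z_1\le Z_2^{1-\theta}Z_3^\theta e^{\rho^2/(2\theta)}$, where $Z_3:=\int_Be^{\ell(G_3)}d\Pi$. Since $\mathbb EZ_3\le1$, Markov's inequality completes the proof. ∎

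For $x\in x_0+\mathcal X_\Gamma$, let $G_x(x'):=G(x)+G'(x)(x'-x)$, and define $Z_x(B)$ as in (1.2) with $G_x$ in place of $G$.

**Proposition 2.3.** *Let $x\in x_0+\mathcal X_\Gamma$.*

(a) *If $U$ is an open ball and $x$ minimizes $Q$ over $\overline U$, then*
$$\mathbb E\,Z_x(U)^\theta\le e^{-\theta(1-4\theta)J(x)},\qquad 0<\theta\le\tfrac14 .$$

(b) *If $\delta>0$ and $u\ge\max\{1,\varphi(\delta/\tau)\}$, then with probability at least $1-3e^{-u}$,*
$$\ln Z_x(x+2\delta\mathbb B)\ge-J(x)-12\sqrt{uJ(x)}-10u .$$

**Proof.** Put $h:=(x-x_0)/\tau$, $b:=G(x)$, $A:=\alpha^{-1/2}F'(x)$ and $J:=J(x)$. Then $G_x(x+\tau z)=b+Az$ and $2Q(x)=\|b\|^2+\|h\|_\Gamma^2$.

Choose $(e_j)$ such that $Ae_j=a_jv_j$ with $a_j\ge0$, where the $v_j$ with $a_j>0$ are orthonormal and the others vanish. Let $\xi_j:=\langle\xi,v_j\rangle$, $b_j:=\langle b,v_j\rangle$ and $q_j:=a_j^2/(1+a_j^2)$. We have $\ell(Az)=\sum(a_j\xi_jz_j-\frac12a_j^2z_j^2)$. Shifting $\gamma$ by $h$ and completing the squares, we obtain

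$$Z_x(B)=e^{-J+\zeta}\int_{(B-x)/\tau}e^{-\Lambda(z)}\,\mu_\xi(dz), \tag{2.3}$$

where
$$\zeta:=\langle\xi,b\rangle+\tfrac12\sum q_j(\xi_j^2-1),\qquad \Lambda(z):=\sum(a_jb_j+h_j)z_j .$$
Here $\mu_\xi$ is the probability measure with $\gamma$-density proportional to $e^{\ell(Az)}$. Under $\mu_\xi$, the $z_j$ are independent and normal with means $a_j\xi_j/(1+a_j^2)$ and variances $1/(1+a_j^2)$.

Note that $g(a_j^2)=-\ln(1-q_j)-q_j\ge q_j^2/2$, and that $\mathbb Ee^{t(\eta^2-1)}\le e^{2t^2}$ for standard normal $\eta$ and $|t|\le\frac14$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb Ee^{\theta\zeta}\le\exp\Big(\theta^2\|b\|^2+\theta^2\sum q_j^2\Big)\le e^{4\theta^2J},\qquad|\theta|\le\tfrac14 . \tag{2.4}$$

(a) For a finite linear combination $k$ of the $e_j$, the derivative of $t\mapsto Q(x+t\tau k)$ at $0$ is $\Lambda(k)$. Since $\overline U$ is convex, $\Lambda(k)\ge0$ whenever $x+\tau k\in\overline U$. For $\gamma$-almost every $z$ in the open set $(U-x)/\tau$, the partial sums of $\sum z_je_j$ eventually lie in this set, so that $\Lambda(z)\ge0$. The integral in (2.3) with $B=U$ is thus at most $1$, and (2.4) proves (a).

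(b) Let $t:=\delta/\tau$, let $m_\xi$ be the mean of $\mu_\xi$, and let $\mu_0$ be its centred version. The coordinates of $m_\xi$ are independent and centred normal, with variances
$$\frac{a_j^2}{(1+a_j^2)^2}\le\frac1{1+a_j^2}\le1 .$$
Apply Anderson's inequality and (2.2) to the law of $m_\xi$. With probability at least $1-e^{-u}$ we get $m_\xi\in k+t\mathbb B$, where $k$ has Cameron–Martin norm at most $2\sqrt{2u}$ for this law, and hence also for $\mu_0$. On this event, (2.1) for $\mu_0$ gives
$$\mu_\xi(2t\mathbb B)\ge\mu_0(t\mathbb B-k)\ge e^{-5u}.$$

Under the averaged measure $\mathbb E\mu_\xi$, the $z_j$ are independent and centred normal with variances at most $2/(1+a_j^2)$. So $\Lambda$ is centred normal with variance at most $2\sum(b_j^2+h_j^2)\le4J$, and $\mathbb E\mu_\xi(\Lambda>8\sqrt{uJ})\le e^{-8u}$. Hence $\mu_\xi(\Lambda>8\sqrt{uJ})\le e^{-7u}$ with probability at least $1-e^{-u}$.

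On both events, the integral in (2.3) over $2t\mathbb B$ is at least $\exp(-8\sqrt{uJ}-6u)$. Finally, (2.4) and Chernoff's bound give $\zeta\ge-4\sqrt{uJ}-4u$ with probability at least $1-e^{-u}$. ∎

## 3. Convergence analysis for general nonlinear problems

In this section all limits refer to $\sigma\to0$. The symbol $o_{\mathbb P}(N)$ denotes a term whose quotient by $N$ tends to zero in probability.

The idea is to linearize $F$ on many small balls. They must be small enough for the linearization error to be negligible, but large enough for their number to be negligible on the exponential scale. The covering argument comes from [13, 21], and the summation of fractional moments is in the spirit of [23].

**Theorem 3.1.** *Let $\alpha,N,\delta>0$ and the Borel set $B$ depend on $\sigma$, with*

$$N\to\infty,\qquad\delta\to0,\qquad\varphi(\delta/\tau)+\delta^4/\sigma^2=o(N). \tag{3.1}$$

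*Suppose that the sets $B$ are uniformly bounded or that $F'$ is globally Lipschitz continuous. Let $c\ge0$ and $\varepsilon>0$ be fixed.*

(a) *If $J\ge cN$ on $B^\varepsilon$, then $\ln Z(B)\le-cN+o_{\mathbb P}(N)$.*

(b) *If $J(x)\le cN$ for some $x\in B$, then $\ln Z(B^\varepsilon)\ge-cN-o_{\mathbb P}(N)$.*

**Proof.** (a) Fix $0<\theta<\frac15$, and put
$$R:=\sqrt{2\varphi(\delta/\tau)}+\sqrt{2cN},\qquad W:=x_0+\tau R\,\mathbb B_\Gamma+\delta\mathbb B .$$
By (2.2), $\mathbb EZ(B\setminus W)\le e^{-cN}$. By Markov's inequality, it remains to estimate $Z(B\cap W)$.

Let $h_1,\dots,h_n$ be a maximal subset of $R\,\mathbb B_\Gamma$ with $\tau\|h_i-h_k\|>2\delta/\theta$ for $i\ne k$. The balls $\theta h_i+(\delta/\tau)\mathbb B$ are disjoint, so (2.1) implies
$$\ln n\le\tfrac12\theta^2R^2+\varphi(\delta/\tau)=\theta^2cN+o(N).$$
The open balls $U_i$ with centres $x_0+\tau h_i$ and radius $3\delta/\theta$ cover $W$. We keep only those that meet $B$. For small $\sigma$, their closures lie in $B^\varepsilon$.

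The functional $Q$ has compact sublevel sets and is finite at the centres. It therefore has a minimizer $x_i\in x_0+\mathcal X_\Gamma$ on each $\overline U_i$, and $J(x_i)\ge cN$. For $x\in B\cap W$, put $\tilde G(x):=G_{x_i}(x)$, where $i$ is the first index with $x\in U_i$. Let $\tilde Z:=\int_{B\cap W}e^{\ell(\tilde G)}d\Pi$. By the subadditivity of $t\mapsto t^\theta$ and Proposition 2.3(a),
$$\mathbb E\tilde Z^\theta\le\sum_i\mathbb EZ_{x_i}(U_i)^\theta\le e^{-\theta(1-5\theta)cN+o(N)} .$$
Thus $\ln\tilde Z\le-(1-5\theta)cN+o_{\mathbb P}(N)$.

Taylor's formula gives $\|G-\tilde G\|^2=O(\delta^4/\sigma^2)=o(N)$, uniformly on $B\cap W$. Proposition 2.2 with $u=\sqrt N$ now yields
$$\ln Z(B\cap W)\le-(1-\theta)(1-5\theta)cN+o_{\mathbb P}(N).$$
Since $\theta$ can be arbitrarily small, (a) follows.

(b) Proposition 2.3(b) with $u=\varphi(\delta/\tau)+\sqrt N$ gives $\ln Z_x(x+2\delta\mathbb B)\ge-cN-o_{\mathbb P}(N)$. This ball eventually lies in $B^\varepsilon$, and $\|G-G_x\|^2=o(N)$ on it. Proposition 2.2 with $G_1=G_x$ and $G_2=G$ shows that
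$$(1-\theta)\ln Z(B^\varepsilon)\ge-cN-o_{\mathbb P}(N)$$
for every fixed $\theta\in(0,1)$. ∎

We call $B$ *$N$-negligible* if $\mathbb P(M_{\rm post}(B)\le e^{-cN})\to1$ for some $c>0$. In the setting of Theorem 3.1, this holds as soon as there is a bounded family $x_\sigma$ with

$$\limsup\frac{J(x_\sigma)}N<\liminf\,\inf_{B^\varepsilon}\frac JN . \tag{3.2}$$

To pass to a limit, we need the asymptotic behaviour of $D_\alpha$.

**Assumption 3.2.** *There are $\nu\in(0,1)$ and $I:S\to[0,\infty)$ such that:*

(A1) *for every $x\in S$, $\ \alpha^\nu D_\alpha(x')\to I(x)$ as $\alpha\to0$ and $x'\to x$ in $\mathcal X$;*

(A2) *$\varphi(t)=o(t^{-4\nu/(1-\nu)})$ as $t\to0$;*

(A3) *$S\cap(x_0+\mathcal X_\Gamma)\neq\emptyset$.*

Condition (A1) is a locally uniform Weyl type law, and it is verified for two classes of problems below. If the number $n_x(\alpha)$ of indices with $\lambda_j(x)^2>\alpha$ satisfies $\alpha^\nu n_x(\alpha)\to w(x)$, then the identity $D_\alpha(x)=\frac12\int_0^\infty g'(t)\,n_x(\alpha t)\,dt$ gives
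$$I(x)=\frac{(1-\nu)\pi}{2\sin\pi\nu}\,w(x).$$
Thus $\alpha^{-\nu}$ is the effective dimension of the problem, and $I$ is its Weyl coefficient up to a constant factor.

**Theorem 3.3.** *Let Assumption 3.2 hold, and suppose that*
$$\alpha\to0,\qquad\sigma^2=O(\alpha),\qquad\sigma^2\alpha^{-1-\nu}\to\kappa\in[0,\infty].$$

(a) *Let $\kappa<\infty$. The set $S_\kappa$ of minimizers over $S$ of*

$$\Psi_\kappa(x):=\tfrac12\|x-x_0\|_\Gamma^2+\kappa I(x) \tag{3.3}$$

*is non-empty and compact, and $\mathcal X\setminus S_\kappa^\varepsilon$ is $\tau^{-2}$-negligible for every $\varepsilon>0$. If $S_\kappa=\{x_\kappa\}$, then*
$$\rho_{\rm K}(X_{\rm post},x_\kappa)\to0\qquad\text{and}\qquad\rho_{\rm K}(M_{\rm post},\delta_{x_\kappa})\to0 .$$

(b) *Let $\kappa=\infty$, as is the case for a fixed prior. Put*
$$I_*:=\inf\{I(x):x\in S\cap(x_0+\mathcal X_\Gamma)\},\qquad S_\infty:=\{x\in S: I(x)\le I_*\}.$$
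*Every point outside $S_\infty$ has an $\alpha^{-\nu}$-negligible neighbourhood. Every limit of $M_{\rm post}$ along a sequence $\sigma\to0$, in the Ky Fan metric or in distribution, is almost surely concentrated on $S_\infty$. In particular, no such limit exists if $S_\infty=\emptyset$.*

**Proof.** Choose $\delta:=\eta\,\tau\alpha^{(1-\nu)/4}$, with $\eta\to0$ sufficiently slowly. Then $\varphi(\delta/\tau)=o(\alpha^{-\nu})$ by (A2). Since $\tau$ is bounded, we also have $\delta\to0$ and $\delta^4/\sigma^2=\eta^4\tau^2\alpha^{-\nu}=o(\alpha^{-\nu})$. Hence

$$\text{(3.1) holds whenever }\alpha^{-\nu}=O(N). \tag{3.4}$$

Moreover, (A1) implies that $I$ is continuous on the closed set $S$.

(a) Take $N=\tau^{-2}$, which is admissible by (3.4). The functional $\Psi_\kappa$ has compact sublevel sets in $S$ and is finite somewhere by (A3). So $S_\kappa$ is non-empty and compact. Let $\psi$ be the minimal value. We have

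$$\frac{J(x)}N=\frac{\|F(x)-y\|^2}{2\alpha}+\frac12\|x-x_0\|_\Gamma^2+\frac{\sigma^2}{\alpha^{1+\nu}}\,\alpha^\nu D_\alpha(x). \tag{3.5}$$

At points of $S_\kappa$ this tends to $\psi$, so $\ln Z(\mathcal X)\ge-\psi N-o_{\mathbb P}(N)$ by Theorem 3.1(b).

By Fernique's theorem, there is an $r$ such that $\int_{\|x-x_0\|>r}(1+\|x\|)\,d\Pi\le e^{-(\psi+1)N}$ for small $\sigma$. Markov's inequality then shows that, with probability tending to one,

$$\int_{\|x-x_0\|>r}(1+\|x\|)\,M_{\rm post}(dx)\le e^{-N/2}. \tag{3.6}$$

Let $B:=(x_0+r\mathbb B)\setminus S_\kappa^{2\varepsilon}$. We claim that $\liminf\inf_{B^\varepsilon}J/N>\psi$. Otherwise there are $\sigma_n\to0$ and $x_n\in B^\varepsilon$ with $\limsup J(x_n)/N\le\psi$. By (3.5), $F(x_n)\to y$ and $\|x_n-x_0\|_\Gamma$ is bounded. A subsequence thus converges in $\mathcal X$ to some $x\in S$. Lower semicontinuity of the norm and (A1) give $\Psi_\kappa(x)\le\psi$, contradicting $\operatorname{dist}(x,S_\kappa)\ge\varepsilon$.

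By (3.2), $B$ is $N$-negligible. Together with (3.6), this proves the first assertion and shows that $\int\operatorname{dist}(x,S_\kappa)\,M_{\rm post}(dx)\to0$ in probability. Both Ky Fan limits follow.

(b) Take $N=\alpha^{-\nu}$. Since $\tau^2N\to\infty$, we have $J(x)/N\to I(x)$ for every $x\in S\cap(x_0+\mathcal X_\Gamma)$.

If $x\notin S$, then $J/N\to\infty$ uniformly on a ball around $x$, because $\sigma^2N\to0$. If $x\in S$ and $I(x)>I_*$, then (A1) provides a ball $U$ around $x$ with $\liminf\inf_UJ/N>I_*$. In both cases, (3.2) applies to the open ball of half the radius.

For open $U$, the map $\mu\mapsto\mu(U)$ is bounded and lower semicontinuous. Any limit in distribution of $M_{\rm post}$ therefore gives expected mass zero to each of these balls. Countably many of them cover $\mathcal X\setminus S_\infty$. ∎

For $\kappa=0$ we obtain the $x_0$-minimum-norm solutions. This is the condition $\sigma^2n/\alpha\to0$ of [18, Theorem 4.1], with the discretization level $n$ replaced by the effective dimension. The rescaling customary for nonlinear problems [8, 16, 19] has the form $\tau^2=\sigma^{2\nu/(1+\nu)}$ when it is matched to the smoothing order of $F'$. It corresponds to $\kappa=1$, where both terms of (3.3) contribute.

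## 4. Convergence analysis for pointwise nonlinearities

Theorem 3.3(b) locates the possible limits for a fixed prior, but it does not exclude an escape of mass. We now prove concentration for a concrete class of problems.

From here on we work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with the Matérn covariance $\Gamma=(1-\Delta)^{-s}$, acting componentwise. Thus $\mathcal X_\Gamma=H^s$. If $k\in\{0,1\}$ and $s>k+d/2$, then $\gamma$ is a measure on $\mathcal X=C^k$, and

$$\varphi(t)=O\big(t^{-d/(s-k-d/2)}\big). \tag{4.1}$$

Indeed, $\mathbb B_\Gamma$ has metric entropy $O(\varepsilon^{-a})$ in $C^k$ with $a=d/(s-k)<2$ (see [4]). Such a bound implies $\varphi(t)=O(t^{-2a/(2-a)})$ by [14].

We need a Weyl law for coefficients that depend on the noise level. For fixed coefficients such laws are classical (cf., e.g., [1]), and the proof below uses Szegő's method of moments.

Let $\hbar\to0$. We call matrix functions $a=a_\hbar$ on $\mathbb T^d$ *slowly varying* if they are uniformly bounded and $\|a(\cdot+\hbar v)-a\|_{L^1}\to0$ for every $v\in\mathbb R^d$. We identify $a$ with its multiplication operator. For an operator or matrix $K$, let $s_j(K)$ be its singular values and $\mathcal D(K):=\frac12\sum_jg(s_j(K)^2)$.

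**Proposition 4.1.** *Let $s>d/2$ and $\beta\ge0$. Let $P$ be a matrix symbol that is smooth and homogeneous of degree $-\beta$ on $\mathbb R^d\setminus\{0\}$, with $P(0):=0$. Let $T=P(-i\nabla)\,a+E$, where $a$ is slowly varying and $E=E_\hbar$ is uniformly bounded from $L^2$ to $H^{\beta+1}$. Then $K:=\hbar^{-s-\beta}T\,\Gamma^{1/2}$, as an operator between $L^2$ spaces, satisfies*

$$\hbar^d\,\mathcal D(K)=(2\pi)^{-d}\int_{\mathbb T^d}\int_{\mathbb R^d}\mathcal D\big(|\eta|^{-s}P(\eta)a(t)\big)\,d\eta\,dt+o(1). \tag{4.2}$$

**Proof.** Write $\operatorname{Op}(\chi)$ for the Fourier multiplier with symbol $\chi(\hbar k)$, $k\in2\pi\mathbb Z^d$. For $\chi\in C_c^\infty$, its convolution kernel is bounded by $C\hbar^{-d}(1+|t|/\hbar)^{-d-1}$ on $[-\frac12,\frac12)^d$. By dominated convergence,

$$\|a\operatorname{Op}(\chi)-\operatorname{Op}(\chi)a\|_{\rm HS}^2\le C\hbar^{-d}\int_{\mathbb R^d}\frac{\|a(\cdot+\hbar v)-a\|_{L^2}^2}{(1+|v|)^{2d+2}}\,dv=o(\hbar^{-d}). \tag{4.3}$$

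Let $q_\hbar(\eta):=(\hbar^2+|\eta|^2)^{-s/2}$ and $r:=(s+\beta)/d>\frac12$. Then $K=\operatorname{Op}(P)\,a\operatorname{Op}(q_\hbar)+K_E$, where $K_E$ is the contribution of $E$. The sum and product inequalities for singular values give

$$s_j(K)\le C(\hbar^dj)^{-r},\qquad s_j(K_E)\le Cj^{-1/d}(\hbar^dj)^{-r}. \tag{4.4}$$

The first bound also holds for all truncations of $K$ below, with $C$ independent of the cutoffs. It implies that $\hbar^d\mathcal D$ is bounded for these operators.

We use two perturbation rules. First, $\lambda\mapsto g(\lambda^2)^{1/2}$ is $1$-Lipschitz, so Mirsky's inequality gives
$$|\mathcal D(K)^{1/2}-\mathcal D(K')^{1/2}|\le\|K-K'\|_{\rm HS}.$$
Second, if $K$ and $K'$ satisfy the first bound in (4.4) and $K-K'$ has rank at most $n$, then interlacing of singular values gives
$$\hbar^d|\mathcal D(K)-\mathcal D(K')|\le\int_0^{n\hbar^d}g(C^2u^{-2r})\,du .$$

Choose smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ vanish near $0$ and equal $1$ for $|\eta|\ge\epsilon$. Let $\chi_2$ have compact support and equal $1$ for $|\eta|\le R$. Put
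$$K_1:=\operatorname{Op}(\chi_1P)\,a\operatorname{Op}(\chi_1q_\hbar),\qquad K_2:=\operatorname{Op}(\chi_1\chi_2P)\,a\operatorname{Op}(\chi_1\chi_2q_0).$$
Split off the first $\lceil\epsilon^d\hbar^{-d}\rceil$ singular values of $K_E$. By (4.4), $K-K_1$ is then the sum of an operator of rank $O(\epsilon^d\hbar^{-d})$ and one of Hilbert–Schmidt norm $o(\hbar^{-d/2})$. Next, replace $\chi_1q_\hbar$ in $K_1$ by $\chi_1\chi_2^2q_0$, and move one factor $\operatorname{Op}(\chi_2)$ past $a$ by (4.3). This shows that
$$\hbar^{d/2}\|K_1-K_2\|_{\rm HS}\le C_\epsilon R^{d/2-s}+o(1).$$
By the two rules, $\limsup\hbar^d|\mathcal D(K)-\mathcal D(K_2)|$ tends to zero as $R\to\infty$ and then $\epsilon\to0$. The effect of the cutoffs on the integral in (4.2) also tends to zero, uniformly in $\hbar$, since the integrand is bounded by $Cg(C|\eta|^{-2s-2\beta})\in L^1(\mathbb R^d)$.

It remains to prove the analogue of (4.2) for $K_2$. For $n\ge1$, $\operatorname{tr}(K_2^*K_2)^n$ is a finite sum of traces of products of slowly varying scalar functions and at least two multipliers with symbols in $C_c^\infty$. Each multiplier has Hilbert–Schmidt norm $O(\hbar^{-d/2})$. By (4.3), interchanging two neighbouring factors changes such a trace by $o(\hbar^{-d})$. After collecting the factors, we use
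$$\operatorname{tr}\big(b\operatorname{Op}(\chi)\big)=(2\pi\hbar)^{-d}\int b\,dt\,\Big(\int\chi\,d\eta+o(1)\Big).$$
This proves the formula with $t^n$ in place of $g(t)$. Since $\|K_2\|$ and $\hbar^d\operatorname{tr}K_2^*K_2$ are bounded, uniform approximation of $g(t)/t$ by polynomials finishes the proof. ∎

With a fixed prior, the relevant functions are not bounded in $H^s$. The next proposition replaces compactness. Let $\pi(u):=u/\sqrt{1+|u|^2}$ for $u\in\mathbb R^p$.

**Proposition 4.2.** *Let $x=x_\hbar\in H^s(\mathbb T^d;\mathbb R^p)$ satisfy $\|x\|_{H^s}=o(\hbar^{-s})$. Let $b(t,u)$ be bounded, measurable in $t$ and, for almost every $t$, a uniformly continuous function of $\pi(u)$. Then $b(\cdot,x(\cdot))$ is slowly varying.*

**Proof.** We may view $b$ as an integrable function of $t$ with values in the continuous functions on the closed unit ball. In this $L^1$-norm it can be approximated by functions that are Lipschitz in $(t,\pi(u))$. It therefore suffices to treat $b(t,u)=\pi(u)$.

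Fix $v\in\mathbb R^d$, an integer $k\ge s$, and $n\in\mathbb N$. The $k$-th difference of $x$ with step $\hbar v$ has $L^2$-norm $O(\hbar^s\|x\|_{H^s})=o(1)$. By Newton's formula,
$$x(t+j\hbar v)=p_t(j)+o(1)\quad\text{in }L^2(dt),\qquad 0\le j\le n,$$
where $p_t$ is an $\mathbb R^p$-valued polynomial of degree less than $k$.

The derivative of each coordinate of $\pi\circ p_t$ has the sign of a polynomial of degree less than $3k$. Hence the total variation of $\pi\circ p_t$ on $\mathbb R$ is at most $6kp$. Summing the $n$ increments and integrating over $t$, we obtain
$$n\,\|\pi(x(\cdot+\hbar v))-\pi(x)\|_{L^1}\le6kp+o(1).$$
Since $n$ is arbitrary, the assertion follows. ∎

Now let $s>d/2$, $x_0\in H^s$, $\mathcal X=C(\mathbb T^d;\mathbb R^p)$, $\mathcal Y=L^2(\mathbb T^d)$, and

$$F(x)(t):=f(t,x(t)). \tag{4.5}$$

We assume that $f(t,u)$ is measurable in $t$ and differentiable in $u$, that its $u$-gradient $\nabla f$ is Lipschitz in $u$ uniformly in $t$, and that $f(\cdot,0)$ and $\nabla f(\cdot,0)$ are bounded. Then $F'$ is globally Lipschitz continuous.

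Apply Proposition 4.1 with $P=1$ and $\alpha=\hbar^{2s}$, putting the zero frequency into $E$. It shows that (A1) holds with

$$\nu=\frac d{2s},\qquad I(x)=c_0\int_{\mathbb T^d}|\nabla f(t,x(t))|^{d/s}\,dt, \tag{4.6}$$

where $c_0=c_0(s,d)>0$. Condition (A2) follows from (4.1), since $4\nu/(1-\nu)=2d/(s-d/2)$. Thus Theorem 3.3 applies whenever there is a solution in $H^s$.

The functional (4.6) can be minimized pointwise. Let
$$m(t):=\inf\{|\nabla f(t,u)|:\ f(t,u)=y(t)\},$$
and let $U(t)$ be the set of minimizers. We impose two conditions:

(B1) Either $\liminf_{|u|\to\infty}|f(t,u)-y(t)|>0$ for almost all $t$, or $f(t,\cdot)$ is a quadratic polynomial with invertible Hessian for almost all $t$.

(B2) The set $S\cap H^{s-d/2}$ is non-empty, and the infimum of $I$ over it equals $c_0\int m^{d/s}dt$.

Condition (B2) holds, for instance, if some continuous $x\in H^{s-d/2}$ satisfies $x(t)\in U(t)$ almost everywhere. Under (B1) and (B2), $m$ is essentially bounded and almost all $U(t)$ are non-empty and compact.

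**Theorem 4.3.** *Let $F$ be as in (4.5), with $s>d/2$ and $x_0\in H^s$. Let (B1) and (B2) hold, and let $\tau>0$ be fixed. Then for every $\varepsilon>0$ there is a $c>0$ such that, with probability tending to one,*

$$M_{\rm post}\Big\{x:\ \int_{\mathbb T^d}\min\{1,\operatorname{dist}(x(t),U(t))\}\,dt\ge\varepsilon\Big\}\le\exp\big(-c\,\sigma^{-d/s}\big). \tag{4.7}$$

**Proof.** Take $N=\alpha^{-\nu}=\hbar^{-d}$. Statement (3.4) holds, since its proof did not use (A3). We verify (3.2). Put $w:=m^{d/s}$.

First, let $x\in S\cap H^{s-d/2}$ and $x_\hbar:=\operatorname{Op}(\chi)x$, where $\chi\in C_c^\infty$ is real, even and equal to $1$ near $0$. Then $x_\hbar\to x$ uniformly. Dominated convergence in the Fourier series gives
$$\|x_\hbar-x\|_{L^2}=o(\hbar^{s-d/2}),\qquad\|x_\hbar\|_{H^s}=o(\hbar^{-d/2}).$$
Hence $Q(x_\hbar)=o(N)$ and $J(x_\hbar)/N\to I(x)$. By (B2), this limit can be made arbitrarily close to $c_0\int w$.

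The integral in (4.7) is $1$-Lipschitz in $x\in\mathcal X$. It therefore suffices to prove the following claim: if $\sigma_n\to0$ and $\limsup J(x_n)/N\le c_0\int w$, then $\operatorname{dist}(x_n(t),U(t))\to0$ almost everywhere along a subsequence.

The bound on $Q(x_n)$ gives $\|x_n\|_{H^s}=O(\hbar^{-d/2})=o(\hbar^{-s})$ and $F(x_n)\to y$ in $L^2$. We may assume that $f(t,x_n(t))\to y(t)$ almost everywhere. Let $w_n:=|\nabla f(\cdot,x_n)|^{d/s}$. By (B1), for almost every $t$, the points $x_n(t)$ are bounded along every subsequence on which $w_n(t)$ is bounded. Their limit points solve $f(t,u)=y(t)$. Consequently,

$$\liminf w_n\ge w\quad\text{almost everywhere}. \tag{4.8}$$

In the first case of (B1), put
$$\chi_R(t,u):=\min\{1,(R+1-|u|)^+\},\qquad E_R:=\{t:\ \sup\nolimits_n|x_n(t)|\le R\}.$$
In the second case, put $\chi_R:=\min\{1,R/|\nabla f|\}$ and $E_R:=\mathbb T^d$. In both cases, $b_R:=\chi_R\nabla f$ satisfies the assumptions of Proposition 4.2. The sets $E_R$ increase to a set of full measure, and on $E_R$ we have $|b_R(\cdot,x_n)|^{d/s}\ge\min\{w_n,R^{d/s}\}$.

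Multiplying $F'(x_n)$ from the left by $\chi_R(\cdot,x_n)$ does not increase its singular values. Since $g$ is increasing, Propositions 4.1 and 4.2 imply, for $R^{d/s}\ge\|w\|_\infty+1$,
$$\limsup\int_{E_R}\min\{w_n,w+1\}\le\limsup\frac{D_\alpha(x_n)}{c_0N}\le\int w .$$
Now $\min\{w_n,w+1\}=\min\{w_n,w\}+\min\{1,(w_n-w)^+\}$, and the first summand tends to $w$ in $L^1$ by (4.8). Therefore
$$\limsup\int\min\{1,(w_n-w)^+\}\le\int_{\mathbb T^d\setminus E_R}(1+w).$$
The right-hand side tends to zero as $R\to\infty$. Together with (4.8), this gives $w_n\to w$ almost everywhere along a subsequence. For almost every $t$, the sequence $x_n(t)$ is then bounded and all its limit points lie in $U(t)$. This proves the claim. ∎

The sets $U(t)$ do not depend on the mean, the variance or the smoothness of the prior.

**Example 4.4.** Let $F(x)=x_1x_2$, where $y\ge0$ is continuous and $\sqrt y\in H^{s-d/2}$. Then $|\nabla f(u)|=|u|$, and
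$$U(t)=\big\{\pm\big(\sqrt{y(t)},\sqrt{y(t)}\big)\big\}.$$
Theorem 4.3 applies, so $x_1-x_2$ tends to zero in measure under the posterior. If the true solution and the prior mean both equal $(4,1)$, posterior samples are close to $\pm(2,2)$ on most of the torus.

The exponent $s-d/2$ cannot be lowered. If the true solution is drawn from $\Pi$, then a posterior sample has the law $\Pi$ for every $\sigma$. By Fatou's lemma, the set of true solutions for which the collapse occurs has prior probability at most $\Pi(x_1=x_2)=0$. On the other hand, with positive prior probability, $y>0$ and $\sqrt y\in H^r$ for all $r<s-d/2$.

**Example 4.5.** In image registration, one observes $V(t+x(t))$ for a known template $V$ and an unknown displacement $x$. Let $t\in[-\frac12,\frac12)^2$ and $V(z)=\exp(-z_1^2-2z_2^2)$, and let both the true displacement and the prior mean be zero.

The first case of (B1) holds. On each level ellipse, $|\nabla V|$ is smallest where $z_2=0$. Moving every $t$ along its ellipse by an angle $\vartheta(t)$, with $\vartheta\in C_c^\infty((-\frac12,\frac12)^2)$, gives a smooth periodic solution. Such angles approximate every measurable angle almost everywhere, so (B2) holds. Thus, when this image is registered to itself, the posterior concentrates on deformations that map most of the square close to the line $z_2=0$.

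## 5. Convergence analysis for a parameter identification problem

Let $\Theta\in C^\infty(\mathbb R)$, and let $\mathbf e\in\mathbb R^d$ be a unit vector. For $x\in\mathcal X=C^1(\mathbb T^d)$, let $F(x)=u\in\mathcal Y=L^2(\mathbb T^d)$ be the periodic weak solution of

$$\nabla\cdot\big(e^{\Theta(x)}(\mathbf e+\nabla u)\big)=0,\qquad\int u\,dt=0. \tag{5.1}$$

This describes Darcy flow driven by a mean pressure gradient. The data do not change when the coefficient $e^{\Theta(x)}$ is multiplied by a constant. By the Lax–Milgram lemma, $F$ is smooth and its derivatives are bounded on bounded sets.

**Theorem 5.1.** *Let $s>3+d/2$, $x_0,x^\dagger\in H^s$ and $y=F(x^\dagger)$. Then Assumption 3.2 holds with*

$$\nu=\frac d{2s+2},\qquad I(x)=c_1\int_{\mathbb T^d}\big(|\Theta'(x)|\,|\mathbf e+\nabla y|\big)^{d/(s+1)}dt, \tag{5.2}$$

*where $c_1=c_1(s,d)>0$. For the parametrization $e^{\Theta(x)}=\ln(1+e^x)$, moreover, the following holds.*

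(a) *For a fixed prior, the posterior mass of every bounded subset of $C^1$ tends to zero in probability.*

(b) *If $x^\dagger=x_0=0$ and $\sigma^2\alpha^{-1-\nu}\to\kappa\in(0,\infty)$, then the minimum-norm solution $0$ has a $\tau^{-2}$-negligible neighbourhood.*

**Proof.** Let $q:=\mathbf e+\nabla F(x)$ and $a:=\Theta'(x)q$. By the Schauder estimates for equations in divergence form [7, Chapter 8], $q$ and $a$ are bounded in $C^{1/2}$ when $x$ is bounded in $C^1$. Hence $a$ is slowly varying along every bounded family $x_\hbar$. It also depends continuously on $x$ in the $L^2$-norm.

The derivative $v=F'(x)h$ solves $\nabla\cdot(e^{\Theta(x)}(ah+\nabla v))=0$, that is,
$$-\Delta v=\nabla\cdot(ah)+\nabla(\Theta(x))\cdot(ah+\nabla v).$$
By the energy estimate, the last term has $L^2$-norm at most $C\|h\|_{L^2}$, uniformly for bounded $x$. Thus $F'(x)$ has the form required in Proposition 4.1, with $P(\eta)=i\eta^T/|\eta|^2$ and $\beta=1$. For $\alpha=\hbar^{2s+2}$, rotation and scaling in (4.2) give

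$$\alpha^\nu D_\alpha(x)=c_1\int|a|^{d/(s+1)}dt+o(1), \tag{5.3}$$

uniformly on bounded sets. This proves (A1) and (5.2). By (4.1), (A2) holds if $d/(s-1-d/2)<2d/(s+1-d/2)$, which is our assumption on $s$. Condition (A3) is clear.

Now let $e^{\Theta(x)}=\ln(1+e^x)$. Then $\Theta$ is a diffeomorphism of $\mathbb R$ with $\Theta'>0$, $\Theta''<0$ and $\Theta'(x)\to0$ as $x\to\infty$.

(a) Take $N=\alpha^{-\nu}$. On a bounded subset of $C^1$, $\Theta'(x)$ is bounded away from zero, $q$ is bounded, and $\int q\,dt=\mathbf e$. By (5.3), $\liminf\inf J/N>0$ on such a set. On the other hand, the functions $x_\lambda:=\Theta^{-1}(\Theta(x^\dagger)+\lambda)$ are solutions in $H^s$. They satisfy $J(x_\lambda)/N\to I(x_\lambda)$, and $I(x_\lambda)\to0$ as $\lambda\to\infty$. So (3.2) applies with a sufficiently large fixed $\lambda$.

(b) Here $y=0$, and every constant $\lambda$ is a solution. The function
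$$\Psi_\kappa(\lambda)=\tfrac12\lambda^2+\kappa c_1\Theta'(\lambda)^{d/(s+1)}$$
has a negative derivative at $0$. Hence $0$ lies outside the compact set $S_\kappa$, and Theorem 3.3(a) yields the assertion. ∎

Part (b) shows that the condition $\kappa=0$ for convergence to minimum-norm solutions cannot be relaxed in general. For $\sigma^2=1/n$, the case $\kappa=1$ is the scaling $\tau=n^{-d/(4s+4+2d)}$, which is used in [8] for a Darcy problem with a unique solution.

For the log-normal model $\Theta(x)=x$, the functional (5.2) is constant on $S$, and every finite $\kappa$ leads to minimum-norm solutions. Without uniqueness, the parametrization of a coefficient can therefore determine the limit of the posterior.

We have not derived rates for the distance to the selected solutions. If $I$ is constant on $S$, Theorem 3.3(b) only says that limits are carried by $S$, and identifying them would require lower order terms. Severely ill-posed problems, for which $I$ vanishes, also need a finer analysis.
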